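\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Breakdown Point of Small Sample Quantile Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To solve an $m\times n$ linear system with sparse corruptions, the small sample quantile Randomized Kaczmarz (ssQRK) method of Haddock, Ma and Rebrova draws $\lambda$ equations and projects onto the one whose residual is the $q$-quantile of the sample. It therefore trusts a narrow band of ranks, which corrupted equations may occupy. We ask how much corruption the method tolerates, and how this depends on $\lambda$ and on a relaxation parameter $\eta\in(0,1]$. For normalized Gaussian matrices, with $\lambda\gtrsim\log n$ and $\lambda/\eta$ at most a small power of $\min(n,m/n)$, we prove that the tolerable fraction has order $\eta+(\lambda\log\lambda)^{-1/2}$. With full projections, ssQRK thus withstands a constant fraction of arbitrary corruptions, and it does so at nearly its uncorrupted rate. Shorter steps make it less robust, and we find the sharp constant for very short steps. We also find the sharp threshold for corruptions that move between iterations. It has order $(\lambda\log\lambda)^{-1/2}$ for every $\eta$.
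\end{abstract}

\section{Introduction}

A few grossly wrong measurements can ruin an iterative linear solver. Quantile-based Kaczmarz methods defend against them by comparing the residual of an equation with the residuals of other equations before using it. A user who wants more protection has two obvious options: compare with more equations, or move only part of the way toward the chosen one.

We show that for one natural quantile method both precautions can do harm. The method always uses the equation that attains the sample quantile. A larger sample makes the size of the selected residual more predictable, so a corrupted equation can imitate it more easily. What protects the method is the length of its steps. Full projections scatter the iterate in so many directions that no fixed corruption can keep its residuals at the quantile. Short steps remove this protection.

\section{Problem setup and related literature}

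Let $A\in\R^{m\times n}$ have independent rows $\ve a_i$, uniform on the unit sphere. We observe $\hat{\ve b}=A\ve x+\ve c$ with $\|\ve c\|_0\le\beta m$ and wish to find $\ve x$. A \emph{fixed} corruption $\ve c$ may depend arbitrarily on $A$, $\ve x$ and the starting point. A \emph{moving} corruption is chosen again before every iteration, knowing the iterates so far but not the next sample.

The Randomized Kaczmarz (RK) method \cite{SV} solves consistent systems by projecting onto random equations. QuantileRK \cite{HNRS,St} accepts only equations whose residual lies below a quantile. It tolerates a constant fraction of corruptions, even time-varying ones \cite{CHP}. Haddock, Ma and Rebrova \cite{HMR} analyzed quantiles computed from a constant fraction of the rows. They also proposed ssQRK \cite[Algorithm 2]{HMR}, supported it with experiments and a heuristic, and identified the obstacle to a proof: one must control the probability that the equation at the quantile is corrupted.

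Later work obtained small samples for other selection rules. When the update row is drawn independently of the sample, a sample of order $\log T/\log(1/\beta)$ is necessary and sufficient for $T$ iterations \cite{CCMW}. See \cite{BCC} for streaming systems and \cite{CLNY} for an infinite-horizon variant. The method of \cite{HMR2} picks uniformly below the sample quantile, and its small-sample bound is stated in terms of the probability of picking an outlier. For fixed $q$, these rules use each row with probability $O(1/m)$, whereas ssQRK uses some rows with probability of order $\sqrt\lambda/m$. The closest analyzed rule is double quantile RK \cite{BM}, which selects between two quantiles. Its guarantee requires the band between them to be wider than $\beta$. The band of ssQRK has width about $\lambda^{-1/2}$, which we allow to be far smaller than $\beta$.

To our knowledge, the results below are the first convergence guarantees for ssQRK under corruption. We also show that the usual route, a one-step contraction of the expected squared error, cannot give Theorem~\ref{thm:main}.

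Several ideas come from elsewhere. The method is stochastic gradient descent (SGD) on a subsampled version of Rousseeuw's least median of squares objective \cite{Rou}, whose sensitivity to centrally placed data is known \cite{HS}. Attacks designed to be chosen by a robust selection rule appear in distributed learning \cite{EGR}. The view that SGD noise smooths an objective appears in \cite{KLY}, and SGD is tracked through a few summary statistics in \cite{TV,BGJ}. An arbitrary corruption comes with no such statistics. We construct them using the weak regularity argument of Frieze and Kannan \cite{FK}, in the form given in \cite{TTV}.

\section{Relaxed Small Sample Quantile Randomized Kaczmarz}

Algorithm~\ref{alg} is ssQRK with a relaxation parameter $\eta\in(0,1]$. The method of \cite{HMR} is the case $\eta=1$.

\begin{algorithm}
\caption{Relaxed ssQRK}\label{alg}
\begin{algorithmic}[1]
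\Procedure{ssQRK}{$A,\hat{\ve b},q,\lambda,\eta,\ve x_0,T$}
\For{$k=0,\dots,T-1$}
\State Draw a uniform subset $\tau_k\subset[m]$ of size $\lambda$
\State Order $\tau_k$ by increasing $|\langle\ve a_i,\ve x_k\rangle-\hat b_i|$, breaking ties by index
\State Let $i$ be the row in position $j=\lfloor q\lambda\rfloor$
\State $\ve x_{k+1}=\ve x_k+\eta(\hat b_i-\langle\ve a_i,\ve x_k\rangle)\ve a_i$
\EndFor
\State \Return $\ve x_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $\varphi=\varphi_1$, and $G$ for a standard normal variable. Define $z$, $K$ and $\beta_\lambda$ by
\[
\Pp(|G|\le z)=q,\qquad K=z+1,\qquad
\beta_\lambda=z\sqrt{\frac{2\pi q(1-q)}{\lambda\log\lambda}}.
\]

We describe one step in normalized coordinates. Write the current error as $\ve e=\ve x_k-\ve x=R(t\ve u+s\ve v)$, with $\ve u,\ve v$ orthonormal and $t,s\ge0$. The scale is $R=\|\ve e\|$ unless stated otherwise. Put $\ve g_i=\sqrt n\,\ve a_i$ and
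\[
X_i=\langle\ve g_i,\ve u\rangle,\quad H_i=\langle\ve g_i,\ve v\rangle,\quad
\xi_i=\sqrt n\,c_i/R,\quad Y_i=tX_i+sH_i,\quad \rho_i=Y_i-\xi_i .
\]
The $i$-th residual is $R\rho_i/\sqrt n$. A star denotes the selected row, and $I$ denotes a uniform row.

Call a step \emph{regular} if $|\rho_*|\le K$, and let $\chi$ be the indicator of this event. (If $\ve e=0$, regular means that the selected residual is zero.) The \emph{truncated chain} skips irregular steps. It agrees with Algorithm~\ref{alg} up to time $T$ on the event $\Omega_T$ that the first $T$ steps are regular.

Let $U$ be a subspace with $\ve u\in U$ and $\ve v\perp U$, and let $P$ be the orthogonal projection onto $U^\perp$. After rescaling to $R=1$, the next error $\ve e'$ of the truncated chain satisfies
\begin{align}
\|\ve e'\|^2-\|\ve e\|^2&=\chi(\eta^2\rho_*^2-2\eta\rho_*Y_*)/n,\label{eq:norm}\\
\|P\ve e'\|^2-\|P\ve e\|^2&=\chi(\eta^2\rho_*^2\|P\ve a_*\|^2-2\eta s\rho_*H_*)/n,\label{eq:perp}\\
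\langle\ve e'-\ve e,\ve u\rangle&=-\chi\eta\rho_*X_*/n.\label{eq:par}
\end{align}
The drift is therefore governed by
\[
M_0=\E[\chi\rho_*^2],\quad M_X=\E[\chi\rho_*X_*],\quad M_H=\E[\chi\rho_*H_*],\quad M_Y=tM_X+sM_H .
\]

\section{Theoretical Guarantees}

Fix $q,\varepsilon\in(0,1)$. All constants are positive and depend only on $q$ and $\varepsilon$, and the unnumbered ones $c,C$ may change from line to line. Put $N=\min(n,m/n)$ and $\Lambda=\lambda/\eta$. We assume throughout that
\begin{equation}\label{eq:regime}
n\ge C_0,\qquad \lambda\ge\log n,\qquad N\ge\Lambda^{C_0},
\end{equation}
where $C_0$ is sufficiently large. With probability at least $1-e^{-n}$ over $A$, the following three theorems hold for all $\ve x$, all $\ve x_0\ne\ve x$ and all $T\ge1$. The probabilities in them refer to the samples $\tau_k$.

\begin{theorem}[Fixed corruptions: convergence]\label{thm:main}
There is a constant $c_0$ such that, if $\beta\le c_0\eta$, then for every fixed corruption $\Pp(\Omega_T)\ge1-Te^{-c\lambda}$ and
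\[
\E\big[\|\ve x_T-\ve x\|^2\one_{\Omega_T}\big]\le
2\Big(1-(1-\varepsilon)\frac{\eta(2-\eta)z^2}{n}\Big)^T\|\ve x_0-\ve x\|^2 .
\]
\end{theorem}

\begin{theorem}[Fixed corruptions: trapping]\label{thm:trap}
There is a constant $C_1$ such that, if $(1+\varepsilon)\beta_\lambda+C_1\eta\le\beta\le1$, then for some fixed corruption, with probability at least $1-Te^{-c\lambda}$,
\[
\|\ve x_k-\ve x_0\|\le\varepsilon\|\ve x_0-\ve x\|\quad\text{for all }k\le T .
\]
\end{theorem}

\begin{theorem}[Moving corruptions]\label{thm:move}
(a) If $\beta\le(1-\varepsilon)(1-\eta/2)\beta_\lambda$, then for every moving corruption $\Pp(\Omega_T)\ge1-Te^{-c\lambda}$ and
\[
\E\big[\|\ve x_T-\ve x\|^2\one_{\Omega_T}\big]\le
\Big(1-\frac{\varepsilon\eta(2-\eta)z^2}{2n}\Big)^T\|\ve x_0-\ve x\|^2 .
\]
(b) If $\beta\ge(1+\varepsilon)(1-\eta/2)\beta_\lambda$, then for some moving corruption $\|\ve x_T-\ve x\|\ge e^{c\eta T/n}\|\ve x_0-\ve x\|$ with probability at least $1-Te^{-c\lambda}-e^{-c\eta T/n}$.
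\end{theorem}

\begin{remark}
Theorem~\ref{thm:move}(a) applies to fixed corruptions too. Hence the breakdown point for fixed corruptions, over horizons $T\ll e^{c\lambda}$, has order
\[
\eta+(\lambda\log\lambda)^{-1/2},
\]
and it is asymptotic to $\beta_\lambda$ when $\eta=o(\beta_\lambda)$. For the median, $\beta_\lambda\approx0.845/\sqrt{\lambda\log\lambda}$. Some restriction on the horizon is unavoidable, since a sample can consist entirely of corrupted rows \cite{HMR,CCMW}.
\end{remark}

\begin{remark}
For $\eta=1$ and $T$ polynomial in $n$, Theorem~\ref{thm:main} needs only $\lambda=O(\log n)$ and $m\ge n(\log n)^{O(1)}$. By \eqref{eq:norm} and \eqref{eq:conc} below, its rate is, up to $\varepsilon$, that of the same method without corruption. For $q=0.9$ we have $z^2\approx2.7$, while the RK bound \cite{SV} for the uncorrupted system is at best $1-1/n$ per iteration. On the other hand, the first step in the proof of Theorem~\ref{thm:move}(b) exhibits a fixed corruption of a fraction $(1+\varepsilon)\beta_\lambda/2\to0$ of the rows under which the expected squared error increases, even for the truncated chain.
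\end{remark}

We first reduce one step of the method to a three-variable model (Lemmas~\ref{lem:matrix}--\ref{lem:transfer}). We then bound the drift in every such model (Lemma~\ref{lem:means}) and compute it for one particular corruption (Lemma~\ref{lem:attack}). The theorems follow from these estimates.

A quantity is \emph{negligible} if it is $O(\Lambda^{C}N^{-c})$ with constants independent of $C_0$. Examples are $1/n$ and $e^{-c\lambda}$. Only finitely many such bounds occur and $C_0$ is chosen last, so each may be assumed smaller than $\Lambda^{-2}$. We write $o(1)$ for a quantity that becomes uniformly as small as we wish when $C_0$ is large.

\subsection{Reduction to a Gaussian model}

A \emph{slab} is a set $\{\ve g:\langle\ve g,\ve w\rangle\in J\}$, where $J$ is any interval, bounded or not. Let $\gamma$ denote standard Gaussian measure.

\begin{lemma}\label{lem:matrix}
With probability at least $1-e^{-n}$, the matrix $A$ has the following properties. First, $\E\langle\ve g_I,\ve w\rangle^2\le2\|\ve w\|^2$ for all $\ve w$. Second, there are numbers $Z_1,\dots,Z_m$ such that
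\[
|\Pp((\ve g_I,Z_I)\in S)-\gamma(S)|\le\Delta:=CN^{-1/2}
\]
for every intersection $S$ of at most four slabs in $\R^{n+1}$.
\end{lemma}

\begin{proof}
The $\ve g_i$ are isotropic and subgaussian, so $\|\sqrt nA\|\le\sqrt m+C\sqrt n$ with probability at least $1-2e^{-2n}$ \cite[Theorem 4.6.1]{Ver}. This gives the first property.

Draw the $Z_i$ as independent standard normals. The sets $S$ form a class of VC dimension $O(n)$. The largest difference between their empirical and true probabilities thus has mean $O(\sqrt{n/m})$ \cite[Theorem 8.3.23]{Ver}. By bounded differences, it exceeds its mean by $\sqrt{n/m}$ with probability at most $e^{-2n}$. Finally, a projection of $\ve g_i$ to at most four dimensions is within $O(1/n)$ of a standard Gaussian in total variation \cite{DF}.
\end{proof}

Fix such a matrix from now on. For nonnegative numbers $f_i$, summing over the sample gives $\E f_*\le\lambda\E f_I$. Hence
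\begin{equation}\label{eq:second}
\E\langle\ve g_*,\ve w\rangle^2\le2\lambda\|\ve w\|^2,\qquad
\E[1-\|P\ve a_*\|^2]\le2\lambda\dim(U)/n .
\end{equation}
For $t,s\le2$, the increments \eqref{eq:norm}--\eqref{eq:par} therefore have second moments $O(\lambda/n^2)$. They are also always $O(n^{-1/2})$, because $\|\ve g_i\|=\sqrt n$.

The distribution function of $|\rho_I|$ is within $\beta+\Delta+O(|t^2+s^2-1|)$ of that of $|G|$. Hoeffding's inequality holds for sampling without replacement \cite{Hoe}. So for each $\omega>0$ there is $c_\omega>0$ such that
\begin{equation}\label{eq:conc}
\Pp\big(\big||\rho_*|-z\big|>\omega\big)\le2e^{-c_\omega\lambda}
\quad\text{whenever }\beta,\ \Delta,\ 1/\lambda,\ |t^2+s^2-1|\le c_\omega .
\end{equation}
With $\omega=1$ this bounds the probability of an irregular step, and Hoeffding's inequality gives the same bound at $\ve e=0$. A union bound proves the claims about $\Pp(\Omega_T)$.

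A \emph{$\beta$-model} is a random triple $(\xi,X,H)$ in which $X$ and $H$ are standard normal, $H$ is independent of $(\xi,X)$, and $\Pp(\xi\ne0)\le\beta$. Put $Y=tX+sH$ and $\rho=Y-\xi$. Selecting the $j$-th smallest $|\rho|$ among $\lambda$ independent copies defines moments $\bar M_0,\bar M_X,\bar M_H,\bar M_Y$ as before. The selection depends only on the values $|\rho|$. Thus, for an integrable function $W$ of the triple,
\begin{equation}\label{eq:cond}
\E[\chi\rho_*W_*]=\E[\chi\,\mu_W(|\rho_*|)],\qquad\text{where }\mu_W(y)=\E\big[\rho W\,\big|\,|\rho|=y\big].
\end{equation}
A model \emph{fits} if $(\xi,X,H)$ and $(\xi_I,X_I,H_I)$ give every product of three intervals the same probability up to $N^{-1/5}$.

The next lemma says that a fixed corruption is nearly independent of all but a few directions.

\begin{lemma}\label{lem:reg}
For every $\ve c$ with $\|\ve c\|_0\le\beta m$ there is a subspace $U$, with $1\le\dim U\le3N^{3/4}$, such that for all $R>0$ and all unit vectors $\ve u\in U$, $\ve v\perp U$, some $\beta$-model fits.
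\end{lemma}

\begin{proof}
Let $\zeta=N^{-1/4}$. A \emph{test} is the indicator on $[m]$ of the event that $\ve g_i$ lies in a given intersection of two slabs. Inner products are taken in $L^2$ of the uniform measure on $[m]$.

Given $S\subset[m]$, start from $f=0$. While some test $h$ has $|\langle\one_S-f,h\rangle|>\zeta$, add $\pm\zeta h$ to $f$, with the sign of this inner product. Each addition lowers $\|\one_S-f\|^2$ by at least $\zeta^2$, so the process stops after at most $\zeta^{-2}$ additions.

Order the rows by increasing $c_i$. Apply this procedure to the initial segments $S_l$ of length $\lfloor l\zeta m\rfloor$, for $1\le l\le1/\zeta$. Let $U$ be spanned by the normals of all slabs used and one arbitrary nonzero vector. Then $\dim U\le2\zeta^{-3}+1$.

Take unit vectors $\ve u\in U$, $\ve v\perp U$ and intervals $J,J'$. Define
\[
D_i=\one\{X_i\in J\}\big(\one\{H_i\in J'\}-\gamma(J')\big).
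\]
Under $\gamma$, the coordinate along $\ve v$ is independent of the projection onto $U$. Lemma~\ref{lem:matrix} therefore gives $|\langle h,D\rangle|\le2\Delta$ for every test $h$ that was used. Also, $D$ is a combination of two tests with coefficients of size at most one. So for $S_l$ and its approximation $f$,
\[
|\langle\one_{S_l},D\rangle|\le|\langle\one_{S_l}-f,D\rangle|+|\langle f,D\rangle|\le2\zeta+2\Delta/\zeta=O(\zeta).
\]
For any $R$ and any interval $J''$, the set $\{i:\xi_i\in J''\}$ is a difference of two initial segments. Each is within $2\zeta m$ rows of some $S_l$ or of the empty set. Hence
\[
\Pp(\xi_I\in J'',X_I\in J,H_I\in J')=\Pp(\xi_I\in J'',X_I\in J)\,\gamma(J')+O(\zeta).
\]
Now take $\xi=\xi_I$, couple a standard normal $X$ monotonically with $X_I$, and take $H$ independent. The events $\{X\in J\}$ and $\{X_I\in J\}$ differ with probability at most $2\Delta$. The total error is $O(\zeta)\le N^{-1/5}$.
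\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that a model fits, that $t,s\le2$, and that $\rho$ has a density bounded by $\Lambda^2$. Then $M_0-\bar M_0$, $M_X-\bar M_X$ and $M_H-\bar M_H$ are negligible.
\end{lemma}

\begin{proof}
Let $\zeta=N^{-1/20}$. Partition $\R$ into two half-lines and $O(\lambda/\zeta)$ intervals of length at most $\zeta$ that make up $[-\lambda,\lambda]$. This partitions $\R^3$ into $O(\lambda^3\zeta^{-3})$ cells. The cell distributions of the two triples differ by $O(\lambda^3N^{-1/20})$ in total variation. Sampling with and without replacement differ by at most $\lambda^2/m$. We can thus pair the sampled rows with $\lambda$ independent model copies so that, outside an event of negligible probability, each pair shares a cell.

We also discard the events that some copy has $\max(|X|,|H|)>\lambda/16$, that some copy has $|\rho|$ within $10\zeta$ of $K$, or that two copies have values $|\rho|$ within $10\zeta$ of each other. Their probabilities are negligible, by Gaussian tails and the density bound.

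On the remaining event, each pair is of one of two kinds. Either all three coordinates agree up to $\zeta$, and the values $\rho$ agree up to $5\zeta$. Or both members have $|\xi|>\lambda$, and then both have $|\rho|>\lambda/2>K$. So the members with $|\rho|\le K$ correspond, in the same order. The indicators $\chi$ agree, and when $\chi=1$ the same pair is selected. The products defining the moments then differ by $O(\lambda\zeta)$. The discarded events contribute negligibly, by \eqref{eq:second}, its analogue for the model, and Cauchy--Schwarz.
\end{proof}

\subsection{Drift estimates}

The following bounds do not involve $\lambda$. The first limits how strongly a corruption can pull the error toward $U$. The second limits the harm it can do away from $U$.

\begin{lemma}\label{lem:means}
Consider a $\beta$-model with $0<\beta\le c$, $t^2+s^2=1$ and $s>0$. For $|y|\le K$,
\[
\big|\E[sH\mid\rho=y]\big|\le C(\beta+s^2),\qquad
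\big|\E[\xi\mid\rho=y]\big|\le C\sqrt\beta/s .
\]
\end{lemma}

\begin{proof}
Let $W=tX-\xi$. The density of $\rho$ is $f(y)=\E\varphi_s(y-W)$. Conditioning on $\rho=y$ reweights the law of $(\xi,X)$ by $\varphi_s(y-W)/f(y)$ and sets $sH=y-W$. Note also that
\begin{equation}\label{eq:xi}
|\xi|\le|X|+K+|y-W|.
\end{equation}

\emph{Case 1: $s\ge\beta/\varphi(K)$.} We have $\E\varphi_s(y-tX)=\varphi(y)$ and $\Pp(W\ne tX)\le\beta$. Therefore
\[
|f(y)-\varphi(y)|\le\frac{\beta}{s\sqrt{2\pi}}\le\frac{\varphi(K)}2,\qquad |f'(y)-\varphi'(y)|\le\frac{\beta}{s^2}.
\]
The first claim follows from Tweedie's identity $\E[sH\mid\rho=y]=-s^2f'(y)/f(y)$. For the second, use \eqref{eq:xi}, the bounds $\varphi_s\le1/s$ and $|w|\varphi_s(w)\le1$, and Cauchy--Schwarz:
\[
\E[|\xi|\varphi_s(y-W)]\le\E\Big[\one\{\xi\ne0\}\Big(\frac{|X|+K}{s}+1\Big)\Big]\le\frac{C\sqrt\beta}{s}.
\]

\emph{Case 2: $s<\beta/\varphi(K)$.} Now $t\ge1/2$. The density of $tX$ is at most $1$ everywhere and is bounded below on $[-K-1,K+1]$. Let $\ell$ be a sufficiently large constant multiple of $\beta$. Then $s\le\ell\le1$ and
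\[
\Pp(|y-W|\le\ell)\ge\beta,\qquad \Pp(|y-W|\le k\ell)\le Ck\beta\quad(k\ge1).
\]
Thus $f(y)\ge\beta\varphi_s(\ell)$. Since $\varphi_s(k\ell)/\varphi_s(\ell)\le e^{-(k^2-1)/2}$, summing over the shells $k\ell<|y-W|\le(k+1)\ell$ gives
\[
\E\big[|y-W|\,\big|\,\rho=y\big]\le\ell+C\ell\sum_{k\ge1}(k+1)^2e^{-(k^2-1)/2}\le C\beta .
\]
This is the first claim. By Jensen's inequality,
\[
\exp\big(\tfrac14\E[X^2\mid\rho=y]\big)\le\frac{\varphi_s(0)\,\E e^{X^2/4}}{f(y)}\le\frac{\sqrt2}{\beta}\,e^{\ell^2/(2s^2)} .
\]
With \eqref{eq:xi}, this gives $\E[|\xi|\mid\rho=y]\le C(\sqrt{\log(2/\beta)}+\beta/s)$. The right side is at most $C\sqrt\beta/s$, because $s\le C\beta$.
\end{proof}

We next build a corruption that takes rows unusually well aligned with $\ve u$, reverses the signs of their residuals, and places these residuals near the quantile. Its parameters are a mass $b$, a strength $\Gamma\in[1/2,3/2]$ and an offset $d_0\in[0,1]$, subject to
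\begin{equation}\label{eq:mass}
b\ge(1+\varepsilon/4)\,\Gamma\beta_\lambda .
\end{equation}
In statements about this corruption, $o(1)$ also requires $b$ to be small. Define $L>0$, $\delta$ and $\sigma$ by
\begin{equation}\label{eq:scales}
\Pp(L<G<L+1)=b,\qquad
\delta=\frac{\sqrt{q(1-q)/\lambda}}{2\varphi(z)},\qquad
bL=2\sqrt{2\pi}\,z\varphi(z)\,\Gamma\sigma .
\end{equation}
Then $L\sim\sqrt{2\log(1/b)}$, so $\sigma=o(1)$, $b=o(\sigma)$ and $\sigma^2=o(b)$. Moreover,
\[
\frac\sigma\delta=\frac{bL}{\Gamma\beta_\lambda\sqrt{\log\lambda}}\ge1+\frac\varepsilon4-o(1).
\]
Here we used \eqref{eq:mass}, the relation $2\log(1/\beta_\lambda)\sim\log\lambda$, and the fact that $b\sqrt{\log(1/b)}$ increases for small $b$. So $\sigma_0=\sqrt{\sigma^2-\delta^2}$ is comparable to $\sigma$. Given a scale $R$ and a unit vector $\ve u$, set $c_i=R\xi_i/\sqrt n$ with
\begin{equation}\label{eq:attack}
\xi_i=(X_i+z-d_0\sigma+\sigma_0Z_i)\,\one\{L<X_i<L+1\}.
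\end{equation}
By Lemma~\ref{lem:matrix}, $\|\ve c\|_0\le(b+\Delta)m$.

\begin{lemma}\label{lem:attack}
Use the corruption \eqref{eq:attack}. Let $\ve v\perp\ve u$ be any unit vector, and let $t=1+(d-d_0)\sigma/L$ and $s=\varsigma\sigma$, with $d\in[0,2]$ and $\varsigma\in[0,1]$. Then $M_0=z^2+o(1)$ and
\[
M_X=z^2\big(1-\Gamma h(d,\varsigma)\big)+o(1),\qquad
sM_H=\frac\sigma L\Big(z^2\Gamma\frac{d\varsigma^2}{1+\varsigma^2}\,h(d,\varsigma)+o(1)\Big),
\]
where $h(d,\varsigma)=(1+\varsigma^2)^{-1/2}\exp\big(-d^2/(2+2\varsigma^2)\big)$.
\end{lemma}

\begin{proof}
Define a model by \eqref{eq:attack} with independent standard normals $X,H,Z$. The event that $(\xi,X,H)$ lies in a product of intervals is a disjoint union of at most three sets covered by Lemma~\ref{lem:matrix}. So the model fits. The density of $\rho$ is $O(1+b/\sigma_0)=O(1)$. Since $b\ge1/\lambda$, negligible terms are $o(b)=o(\sigma/L)$. By Lemma~\ref{lem:transfer} it suffices to compute in the model.

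\emph{The selected residual.} Let $\nu^2=t^2+s^2=1+o(\sigma)$. The distribution function $F$ of $|\rho|$ is uniformly within $O(b+|\nu-1|)=o(\sigma)$ of that of $|G|$. The variable $F(|\rho_*|)$ is the $j$-th of $\lambda$ uniform order statistics, so $\sqrt\lambda(F(|\rho_*|)-q)$ tends in law to $\mathcal N(0,q(1-q))$. The density of $|G|$ at $z$ is $2\varphi(z)$. Hence, in a suitable coupling,
\begin{equation}\label{eq:clt}
(|\rho_*|-z-\delta G)/\sigma\to0\quad\text{in probability}.
\end{equation}
In particular $\bar M_0=z^2+o(1)$.

For $W\in\{1,X,sH\}$, let $p_W$ be the density of the signed measure $\E[W;\rho\in dy]$. Then
\[
\mu_W(y)=y\,\frac{p_W(y)-p_W(-y)}{p_1(y)+p_1(-y)} .
\]
We split $p_W$ according to whether $X\in(L,L+1)$. All estimates are uniform in $|y|\le K$.

\emph{Uncorrupted part.} Here $\rho=Y$. Given $Y=y$, the variable $X$ has mean $ty/\nu^2$ and variance $s^2/\nu^2$, so $\Pp(X>L\mid Y=y)=O(s^2)$. The variable $sH$ has conditional mean and second moment $O(s^2)$. By Cauchy--Schwarz, the contributions to $p_1(y)$, $p_X(y)$ and $p_{sH}(y)$ are
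\[
\varphi(y)+o(1),\qquad y\varphi(y)+o(1),\qquad O(s^2)=o(b).
\]

\emph{Corrupted part.} Given $X\in(L,L+1)$, we have $-\rho=w+\sigma_0Z-sH$, where
\[
w=z-d_0\sigma-(t-1)X=z-d\sigma+O(\sigma/L).
\]
Put $\sigma_1^2=\sigma_0^2+s^2$. Then $\E[sH\mid X,\rho=-y]=-s^2(y-w)/\sigma_1^2$. The contributions to $p_1(-y)$, $p_X(-y)$ and $p_{sH}(-y)$ are therefore
\[
O(b/\sigma)=o(1),\qquad bL\,\varphi_{\sigma_1}(y-z+d\sigma)+o(1),\qquad bs^2\varphi'_{\sigma_1}(y-z+d\sigma)+o(b).
\]
For $y\le0$, the last two are $o(1)$ and $o(b)$.

\emph{Averaging.} For $0\le y\le K$ we have obtained
\[
\mu_X(y)=y^2-\frac{y\,bL}{2\varphi(y)}\varphi_{\sigma_1}(y-z+d\sigma)+o(1),\qquad
\mu_{sH}(y)=-\frac{y\,bs^2}{2\varphi(y)}\varphi'_{\sigma_1}(y-z+d\sigma)+o(b).
\]
The functions $\sigma\varphi_{\sigma_1}(\sigma\,\cdot)$ and $\sigma^2\varphi'_{\sigma_1}(\sigma\,\cdot)$ are uniformly bounded and Lipschitz. By \eqref{eq:cond} and \eqref{eq:clt}, we may replace $y$ by $z$ outside the kernels and by $z+\delta G$ inside them. Averaging over $G$ changes the variance $\sigma_1^2$ into $\sigma_2^2=\sigma_1^2+\delta^2=\sigma^2(1+\varsigma^2)$. Finally,
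\[
\varphi_{\sigma_2}(d\sigma)=\frac{h(d,\varsigma)}{\sqrt{2\pi}\,\sigma},\qquad
-\varphi'_{\sigma_2}(d\sigma)=\frac{d\,h(d,\varsigma)}{\sqrt{2\pi}\,\sigma^2(1+\varsigma^2)},
\]
and \eqref{eq:scales} gives the stated formulas.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\beta=c_0\eta$, so that $\beta\ge1/\Lambda$. Let $U$ be given by Lemma~\ref{lem:reg}, and put $\theta=\Lambda^{-4}$. Rescale the current error to be a unit vector $\ve e=t\ve u+s\ve v$, with $\ve u\in U$ and $\ve v\perp U$. We claim that
\begin{equation}\label{eq:drift}
|sM_H|\le C(\beta+s^2),\qquad |M_Y-M_0|\le C\sqrt{\beta/(s^2+\theta)},
\end{equation}
with $C$ independent of $c_0$. If $s^2\ge\theta$, the fitting model has density at most $1/s\le\Lambda^2$. Since $\bar M_Y-\bar M_0=\E[\chi\rho_*\xi_*]$, the claim follows from \eqref{eq:cond} and Lemmas~\ref{lem:transfer} and~\ref{lem:means}. If $s^2<\theta$, it follows from $M_0\le K^2$ and $|M_X|,|M_H|\le K\sqrt{2\lambda}$, the latter by \eqref{eq:second}. Also, \eqref{eq:conc} gives $M_0\ge(1-\varepsilon/4)z^2$ when $c_0$ is small.

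We use a potential that charges extra for being close to $U$. For a small constant $\kappa$, define
\[
r(y)=\sqrt{\frac{y+\theta}{\kappa\eta}},\qquad \psi(y)=1+(1-r(y))_+^2,\qquad
V(\ve e)=\|\ve e\|^2\,\psi\Big(\frac{\|P\ve e\|^2}{\|\ve e\|^2}\Big),
\]
and $V(0)=0$. Then $\|\ve e\|^2\le V(\ve e)\le2\|\ve e\|^2$.

On the convex set $\{1/2\le p\le2,\ 0\le p'\le p\}$, the function $p\,\psi(p'/p)$ has a gradient that is bounded and Lipschitz, with constants $O(\Lambda^C)$. Expand it to first order, using \eqref{eq:norm}, \eqref{eq:perp} and \eqref{eq:second}. Up to a negligible term,
\begin{equation}\label{eq:taylor}
n\big(\E V(\ve e')-V(\ve e)\big)=\psi(s^2)D_1+\psi'(s^2)(D_2-s^2D_1),
\end{equation}
where
\[
D_1=-\eta(2-\eta)M_0-2\eta(M_Y-M_0),\qquad D_2=\eta^2M_0-2\eta sM_H .
\]

Write $r=r(s^2)$ and $\alpha=\sqrt{c_0/\kappa}$, and require $\alpha\le1$. By \eqref{eq:drift}, $|M_Y-M_0|\le C\alpha/r$. If $r<1$, then $s^2\le\kappa\eta r^2$, and so
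\[
D_2-s^2D_1\ge\eta^2\big(M_0-C(c_0+\kappa+\alpha\kappa)\big)\ge\eta^2z^2/2
\]
for sufficiently small $\kappa$, which we now fix. Since $\psi'(s^2)=-(1-r)_+/(\kappa\eta r)$, for every $r$ the right side of \eqref{eq:taylor} is at most
\[
-\eta(2-\eta)M_0\,\psi(s^2)+\frac\eta r\Big(C\alpha-\frac{z^2(1-r)_+}{2\kappa}\Big).
\]
Choose $c_0$, and hence $\alpha$, small. The last term is then negative for $r\le1/2$, and at most $2C\alpha\eta\le\varepsilon\eta z^2/4$ for $r>1/2$. The negligible term is also at most $\varepsilon\eta z^2/4$. As $(2-\eta)\psi\ge1$, we conclude that
\[
\E V(\ve e')\le\Big(1-(1-\varepsilon)\frac{\eta(2-\eta)z^2}{n}\Big)V(\ve e).
\]
The subspace $U$ does not depend on the scale $R$, so this holds at every nonzero error. It holds trivially at zero. Iterating along the truncated chain proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Rescale so that $\|\ve x_0-\ve x\|=1$. Keep $R=1$, $\ve u=\ve x_0-\ve x$ and $U=\operatorname{span}(\ve u)$ throughout the run. Use \eqref{eq:attack} with
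\[
\Gamma=1+\varepsilon/4,\qquad d_0=\sqrt{2\log\Gamma},\qquad b=\Gamma^2\beta_\lambda+C_2\eta,
\]
where $C_2$ is chosen below. For $C_1\ge C_2$ we have $b+\Delta\le\beta$. The hypothesis gives $\eta\le1/C_1$. So once $C_2$ is fixed, we can make $b$ as small as needed by increasing $C_1$ and $C_0$.

In the coordinates of Lemma~\ref{lem:attack}, the chain starts at $(d,\varsigma)=(d_0,0)$, where $\Gamma h=1$. By continuity there are constants $\varsigma_0\in(0,1]$ and $c$ such that, for $\varsigma\le\varsigma_0$,
\[
\Gamma h\ge1+c\ \text{ if }d\in[\tfrac12d_0,\tfrac34d_0],\qquad
\Gamma h\le1-c\ \text{ if }d\in[\tfrac54d_0,\tfrac32d_0].
\]
Put $w_1=w_2=d_0\sigma/(4L)$ and $w_3=\varsigma_0^2\sigma^2/2$. Each is at least $c/\lambda$. Define
\[
W_1=1-t-w_1,\qquad W_2=t-1-w_2,\qquad W_3=s^2-w_3 .
\]
All three are initially negative. The region $\mathcal B=\{W_l\le w_l\text{ for }l=1,2,3\}$ is exactly $\{|d-d_0|\le d_0/2,\ \varsigma\le\varsigma_0\}$.

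Consider a state in $\mathcal B$ with $W_l\ge0$, and let $W_l'$ be the value after one step of the truncated chain. By \eqref{eq:perp}, \eqref{eq:par} and Lemma~\ref{lem:attack},
\[
n\,\E[W_l'-W_l]\le
\begin{cases}
\eta M_X\le-c\eta,&l=1,\\
-\eta M_X\le-c\eta,&l=2,\\
\eta^2K^2-2\eta sM_H\le\eta^2K^2-c\eta b,&l=3.
\end{cases}
\]
Here $c$ does not depend on $C_2$. Since $b\ge C_2\eta$, a large $C_2$ makes all three bounds at most $-c\eta^2$.

We finish with a standard exponential drift argument \cite{Haj}. The increments are $O(n^{-1/2})$ and have second moments $O(\lambda/n^2)$. So at such a state
\[
\E e^{\sqrt n(W_l'-W_l)}\le1-c\eta^2/\sqrt n+C\lambda/n\le1 .
\]
At a state in $\mathcal B$ with $W_l<0$ we have $e^{\sqrt nW_l'}\le C$. For the chain stopped on leaving $\mathcal B$, it follows that $\E e^{\sqrt nW_l}\le1+CT$ at time $T$. By Markov's inequality and \eqref{eq:regime}, the probability of leaving by time $T$ is at most
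\[
3(1+CT)e^{-c\sqrt n/\lambda}\le Te^{-\lambda}.
\]
Inside $\mathcal B$, each step is irregular with probability at most $2e^{-c\lambda}$, by \eqref{eq:conc} with $b+\Delta$ in place of $\beta$. Every point of $\mathcal B$ is within $2\sigma\le\varepsilon$ of the starting point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:move}]
(a) Condition on the past and on the current corruption, whose support we call $\mathcal C$. A given row is selected exactly when it is sampled and $j-1$ of the other $\lambda-1$ sampled rows precede it. The latter hypergeometric probability is within $O(\lambda^2/m)$ of a binomial probability, which is largest at success parameter $(j-1)/(\lambda-1)$. By Stirling's formula, each row is selected with probability at most $w/m$, where
\[
w=(1+o(1))\sqrt{\frac{\lambda}{2\pi q(1-q)}}=\frac{z+o(1)}{\beta_\lambda\sqrt{\log\lambda}} .
\]
Next, we have
\[
\E[|Y_I|;I\in\mathcal C]\le\beta\sqrt{\log\lambda}+\int_{\sqrt{\log\lambda}}^\infty\Pp(|Y_I|>y)\,dy
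\le\beta\sqrt{\log\lambda}+\frac{C}{\sqrt\lambda\log\lambda}+\lambda\Delta+\frac2\lambda .
\]
Here we used Lemma~\ref{lem:matrix} for $y\le\lambda$ and Chebyshev's inequality beyond. Writing $i_*$ for the selected row, we obtain
\[
\E[|Y_*|;i_*\in\mathcal C]\le z\beta/\beta_\lambda+o(1),\qquad \Pp(i_*\in\mathcal C)\le w\beta=o(1).
\]
Outside $\mathcal C$ we have $\rho_i=Y_i$. By \eqref{eq:second}, \eqref{eq:conc} and Cauchy--Schwarz, for every fixed $\omega>0$,
\[
M_0-M_Y\le\E[\chi(\rho_*^2+|\rho_*Y_*|);i_*\in\mathcal C]\le(z+\omega)z\beta/\beta_\lambda+o(1).
\]
Also $M_0=z^2+o(1)$. For $\|\ve e\|=1$ and small $\omega$, identity \eqref{eq:norm} now gives
\[
n(\E\|\ve e'\|^2-1)\le-\eta(2-\eta)\big(z^2-(1-\varepsilon)z(z+\omega)-o(1)\big)\le-\tfrac\varepsilon2\eta(2-\eta)z^2 .
\]
Iterating proves (a).

(b) Before each step, use \eqref{eq:attack} with $R=\|\ve e\|$, $\ve u=\ve e/R$, $d_0=0$,
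\[
\Gamma=(1+\varepsilon/4)(1-\eta/2),\qquad b=(1+\varepsilon/4)\Gamma\beta_\lambda .
\]
Then $b+\Delta\le\beta$. Rescale to $R=1$. Lemma~\ref{lem:attack} with $d=\varsigma=0$ gives
\[
n(\E\|\ve e'\|^2-1)=\eta^2M_0-2\eta M_X=2\eta z^2\big(\Gamma-(1-\eta/2)+o(1)\big)\ge c\eta .
\]
Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, we get
\[
\E\|\ve e'\|^{-2}\le1-c\eta/n+C\lambda/n^2\le1-c\eta/(2n).
\]
Iterate along the truncated chain and apply Markov's inequality. Together with \eqref{eq:conc}, applied with $b+\Delta$ in place of $\beta$, this proves (b).
\end{proof}

\section{Conclusion and Future Directions}

Projecting onto the equation at the sample quantile tolerates a fraction of fixed corruptions of order $\eta+(\lambda\log\lambda)^{-1/2}$. The second term comes from the randomness of the sample quantile. The first comes from the randomness of the iterate, and it is lost when the corruption can follow the iterate. In the worst case, then, ssQRK should be run with full steps, and against moving corruptions its sample should be no larger than the horizon requires.

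Our results concern large systems. We have not optimized the constants $c_0$, $C_0$ and $C_1$, and we report no experiments. The exact breakdown constant at $\eta=1$ remains open. So does the extension to $m=O(n)$, where guarantees are available for other quantile rules \cite{CCMW,CLNY}, and to samples as large as $n$, where Lemma~\ref{lem:reg} no longer resolves the band of selected ranks.

\end{document}
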